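# When is the iterative proportional fitting procedure polynomial? A dichotomy for hereditary classes of schemes of bounded rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Propagation trees make each step of the iterative proportional fitting procedure cheap, but they do not control the number of steps. We determine when this number is polynomial. Consider a class of hypergraphs with edges of size at most $r$ that is closed under the deletion of variables. The procedure approximates the maximum-entropy extension in $\ell_1$ within polynomially many steps, for all consistent data and every fixed bound on the number of values of a variable, if and only if the compact components of the hypergraphs have bounded tree-depth. When this condition holds, every cyclic order of fitting succeeds. When it fails, there are instances with arbitrarily many variables $n$, and a number of values depending only on $r$, on which every order leaves a constant error for $2^{n^{1/(r+1)}/3}$ steps. On the chordless cycle, 24 values and a sample of size $O(n)$ force $2^{\Omega(n)}$ steps. These bounds refer to the procedure started from the uniform distribution on the states allowed by the input tables.

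*Keywords:* Compact component; Iterative proportional fitting procedure; Maximum-entropy extension; Propagation tree; Tree-depth

## 1. Introduction

The iterative proportional fitting (IPF) procedure (Deming and Stephan, 1940) converges to the maximum-entropy extension (MEE) of any consistent system of marginal tables (Csiszár, 1975). Its running time is the cost of a step multiplied by the number of steps. The first factor has been studied in detail in terms of the *scheme*, the hypergraph that records which variables occur together in a table. Jiroušek and Přeučil (1995) store the approximations on an acyclic cover of the scheme. Badsberg and Malvestuto (2001) split the scheme into compact components, optimise the propagation trees that perform a step, and raise the question of the best order of fitting. Teh and Welling (2003) save further propagations. With any of these methods, a step takes polynomial time when the treewidth and the number of values are bounded.

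Much less is known about the second factor. One suitably ordered cycle suffices on an acyclic scheme (Haberman, 1974). For general constraints, Eckstein and Lakhal (2025) prove linear convergence, with a rate that depends on a condition number and on an assumed bound for the log-densities. The *marginals* are always fitted quickly, by the argument that Altschuler et al. (2017) use for matrices. This does not show that the approximation is close to the MEE. Straszak and Vishnoi (2019) proved that the MEE is stable when the marginal polytope has small facet coefficients. In the other direction, Franks and Reichenbach (2021) found three-way arrays of growing side whose scaling to exponentially high accuracy needs exponentially large parameters. These results do not identify the schemes on which the procedure is efficient.

This paper identifies them, for classes of schemes that have bounded edge size and are closed under the deletion of variables. The deciding parameter is the largest *tree-depth of a compact component*. If it is bounded, then for every fixed number of values the implementation by propagation trees takes polynomially many operations, in every cyclic order. If it is unbounded, then for some fixed number of values no order of fitting, even one chosen with knowledge of the answer, comes close to the MEE in polynomially many steps. In particular, bounded treewidth does not suffice: the procedure is exponential on chordless cycles.

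The negative half rests on a reading of compactness borrowed from private message transmission (Dolev et al., 1993). Two variables of a compact scheme can be forced to share a label that is hidden from every table containing neither of them. We use the hidden label to place an ill-conditioned three-way table along any induced path.

Section 2 fixes the terminology. Section 3 proves the polynomial bound and Section 4 constructs the slow instances. Section 5 combines them into the dichotomy, and Section 6 comments on its scope.

## 2. Background

### 2.1. Hypergraphs

Let $\boldsymbol H$ be a hypergraph whose edges cover a set $V$ of $n$ vertices. Its *rank* is the largest size of an edge. A *partial edge* is a nonempty subset of an edge. In the *2-section* $[\boldsymbol H]_2$, two vertices are adjacent when they lie in a common edge. A set $X$ *separates* two vertices outside $X$ if every path between them in $[\boldsymbol H]_2$ meets $X$. The *induced subhypergraph* $\boldsymbol H[Z]$ consists of the maximal nonempty sets $E\cap Z$, $E\in\boldsymbol H$. A class of hypergraphs is *hereditary* if it contains the induced subhypergraphs of its members.

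A hypergraph is *acyclic* if its edges have a *running intersection ordering*, in which each edge meets the union of its predecessors inside one predecessor. A *cover* of $\boldsymbol H$ is a hypergraph on $V$ that has every edge of $\boldsymbol H$ as a partial edge.

The *compact components* of $\boldsymbol H$ are the maximal connected induced subhypergraphs in which no partial edge separates two vertices. We use the following fact (Malvestuto and Moscarini, 2000; see Badsberg and Malvestuto, 2001, Section 2.1).

**(F1)** The vertex sets of the compact components form an acyclic cover of $\boldsymbol H$. In a running intersection ordering, each of them meets the union of its predecessors in a partial edge of $\boldsymbol H$ or in the empty set.

A *root path* in a rooted forest consists of a node and all its ancestors. The *height* of the forest is the largest size of a root path. The *tree-depth* of $\boldsymbol H$ is the least height of a rooted forest on $V$ in which every edge of $\boldsymbol H$ lies in a root path. Depth-first search shows that a hypergraph of tree-depth $h$ has a path on $h$ vertices in its 2-section. We call the largest tree-depth of a compact component the *compact depth* of $\boldsymbol H$.

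**Example 1.** The *ladder* has vertices $a_1,\dots,a_k,b_1,\dots,b_k$ and edges $a_ia_{i+1}$, $b_ib_{i+1}$ and $a_ib_i$. Removing the edges $a_ib_i$ with $1<i<k$ leaves a chordless cycle. The triples $a_ib_ia_{i+1}$ and $b_ia_{i+1}b_{i+1}$ form an acyclic cover of both schemes, so the same tree serves to implement the procedure on both. The compact components of the ladder are its squares, and its compact depth is 3. The cycle is its own compact component, and its compact depth tends to infinity with $k$.

Two further results on graphs will be needed.

**(F2)** (Galvin et al., 1982.) For all $\ell$ and $k$, every graph with a sufficiently long path contains an induced path on $\ell$ vertices or a subgraph $K_{k,k}$, not necessarily induced.

**(F3)** (Baswana et al., 2018.) Let $G$ be a digraph, $u$ a vertex and $r\ge1$. There is a subgraph $G'$ with in-degrees at most $2^r$ such that, after the deletion of any set of at most $r$ arcs, the same vertices are reachable from $u$ in $G'$ as in $G$. Splitting each vertex into an arc gives the same statement for the deletion of at most $r$ vertices.

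### 2.2. Probabilistic databases

Each vertex is a variable with at most $d$ values, where $d\ge2$. We write $\mathbf V$ for the state space and $Q^{\downarrow E}$ for the marginal of $Q$ on $E$. A *database* with scheme $\boldsymbol H$ is a family of distributions $p_E$, $E\in\boldsymbol H$. An *extension* is a distribution on $V$ with these marginals, and the database is *consistent* if it has one. On an acyclic scheme, tables that agree pairwise on their common variables are consistent (Vorob'ev, 1962).

Throughout, $\|\cdot\|$ is the $\ell_1$ norm, $\operatorname{Ent}$ is entropy and $D$ is relative entropy, with natural logarithms. We use Pinsker's inequality $\|Q-Q'\|^2\le2D(Q\|Q')$ and the bound

$$|\operatorname{Ent}(Q)-\operatorname{Ent}(Q')|\le \xi\log(d^n/\xi)\qquad\text{if }\|Q-Q'\|\le\xi\le1/3 \tag{1}$$

(Cover and Thomas, 2006, Chapter 17). The MEE $P$ of a consistent database satisfies

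$$D(Q\|P)\le\operatorname{Ent}(P)-\operatorname{Ent}(Q) \tag{2}$$

for every extension $Q$ (Csiszár, 1975).

Fix a consistent database, and let

$$\mathbf V^*=\{\mathbf v\in\mathbf V: p_E(\mathbf v_E)>0\text{ for all }E\in\boldsymbol H\}.$$

Every extension vanishes outside $\mathbf V^*$. As in Badsberg and Malvestuto (2001), the procedure starts from the uniform distribution $P_0$ on $\mathbf V^*$; Remark 1 treats the uniform start on $\mathbf V$. A *step* chooses an edge $E$ and sets

$$P_{t+1}(\mathbf v)=P_t(\mathbf v)\,p_E(\mathbf v_E)/P_t^{\downarrow E}(\mathbf v_E)\qquad(\mathbf v\in\mathbf V^*).$$

A *schedule* is an arbitrary sequence of such choices. A *cycle* of the procedure fits every edge once, in an order that may change from cycle to cycle. Each $P_t$ is a distribution with support $\mathbf V^*$.

Put $\Delta_t=D(p_E\|P_t^{\downarrow E})$, where $E$ is the edge chosen at step $t$. The definition of a step gives $D(P\|P_t)-D(P\|P_{t+1})=\Delta_t$ and $\|P_{t+1}-P_t\|=\|p_E-P_t^{\downarrow E}\|$. Hence

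$$\sum_t\Delta_t\le n\log d,\qquad \|P_{t+1}-P_t\|\le\sqrt{2\Delta_t}. \tag{3}$$

Moreover, *each $P_t$ is the MEE of its own marginals*. Indeed, on $\mathbf V^*$ the function $\log P_t$ is a sum of functions of the edges. A distribution $Q$ with the same marginals as $P_t$ vanishes outside $\mathbf V^*$, and so $\operatorname{Ent}(P_t)-\operatorname{Ent}(Q)=D(Q\|P_t)\ge0$.

The *residual* of a distribution $Q$ is $\max_E\|Q^{\downarrow E}-p_E\|$. The usual stopping rule halts after the first cycle that ends with residual at most a given threshold.

## 3. Schemes of bounded compact depth

We show that a small residual certifies accuracy when the compact depth is bounded. The first lemma is an error bound in the sense of Hoffman (1952), with a constant independent of the size of the system. Tree-depth plays a similar role in integer programming (Koutecký et al., 2018).

**Lemma 1.** *For all $\tau$ and $M$ there is a number $\kappa(\tau,M)$ with the following property. Let the unknowns of a finite solvable system of linear inequalities be the nodes of a rooted forest of height at most $\tau$. Suppose that their coefficients are integers of absolute value at most $M$, and that the unknowns of each inequality lie in a root path. If a vector $y$ violates no inequality by more than $\eta$, then some solution differs from $y$ by at most $\kappa(\tau,M)\eta$ in each coordinate.*

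**Proof.** We use induction on $\tau$, the case $\tau=0$ being trivial. No inequality contains two unknowns of depth $\tau$, so all of them can be removed at once by Fourier–Motzkin elimination. For each such unknown $z$, and each pair of inequalities in which $z$ has coefficients $\alpha>0$ and $-\beta<0$, form $\beta$ times the first plus $\alpha$ times the second. Keep also the inequalities with no unknown of depth $\tau$.

The solutions of the new system are exactly the restrictions of solutions of the old one. The new system satisfies the hypotheses with $\tau-1$ and $2M^2$, and $y$ violates it by at most $2M\eta$. By induction it has a solution within $\eta'=2M\kappa(\tau-1,2M^2)\eta$ of $y$.

Fix this solution. The admissible values of each eliminated unknown $z$ form a nonempty closed interval. The value $y_z$ violates each inequality containing $z$ by at most $\eta+\tau M\eta'$. Since the coefficient of $z$ has absolute value at least 1, the nearest admissible value is within $\eta+\tau M\eta'$ of $y_z$. □

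**Lemma 2.** *Let $\{q_A\}$ be a pairwise consistent database with acyclic scheme, and let $Q$ be a distribution on its variables. Then some extension $Q'$ satisfies $\|Q'-Q\|\le\sum_A\|Q^{\downarrow A}-q_A\|$.*

**Proof.** On the support of $Q$ put

$$Q^-(\mathbf v)=Q(\mathbf v)\min\Big\{1,\ \min_A q_A(\mathbf v_A)/Q^{\downarrow A}(\mathbf v_A)\Big\},$$

and put $Q^-=0$ elsewhere. Then $(Q^-)^{\downarrow A}\le q_A$ for each $A$. The mass $\mu$ removed from $Q$ satisfies

$$\mu\le\sum_A\sum_{\mathbf a}\big(Q^{\downarrow A}(\mathbf a)-q_A(\mathbf a)\big)^+=\tfrac12\sum_A\|Q^{\downarrow A}-q_A\|.$$

The tables $q_A-(Q^-)^{\downarrow A}$ are nonnegative, pairwise consistent and of total mass $\mu$. By acyclicity they are the marginals of a nonnegative function $Q^+$. Then $Q'=Q^-+Q^+$ is an extension, and $\|Q'-Q\|\le2\mu$. □

**Lemma 3.** *There is a number $\kappa=\kappa(h,d)$ with the following property. For a consistent database whose scheme has compact depth at most $h$, every distribution $Q$ with residual at most $\eta$ is within $\kappa n\eta$ of an extension.*

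**Proof.** Let $W$ be the vertex set of a compact component. Choose a forest on $W$ that witnesses its tree-depth, and let $X_w$ be the root path of $w$. Take as unknowns the entries of tables $q_w$ on $X_w$, $w\in W$, subject to these conditions:

- each $q_w$ is a distribution;
- $q_w^{\downarrow X_u}=q_u$ if $u$ is the parent of $w$;
- $q_w^{\downarrow E\cap W}=p_E^{\downarrow E\cap W}$ if $E\in\boldsymbol H$ and $w$ is the deepest vertex of $E\cap W$.

Replace each node $w$ by a chain formed by the entries of $q_w$. This gives a forest of height at most $hd^h$, in which each constraint lies in a root path. All coefficients are $0$ or $\pm1$. The marginals of any extension solve the system, and the marginals of $Q$ violate it by at most $\eta$. Lemma 1 gives a solution with $\|q_w-Q^{\downarrow X_w}\|\le\kappa_1\eta$, where $\kappa_1$ depends only on $h$ and $d$.

The sets $X_w$ form an acyclic hypergraph, and the $q_w$ are pairwise consistent. By Lemma 2 there is a distribution $Q_W$ on $W$ that has the prescribed marginal on every set $E\cap W$ and satisfies

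$$\|Q_W-Q^{\downarrow W}\|\le\kappa_1|W|\eta.$$

By (F1), two compact components meet in a partial edge or not at all. The distributions $Q_W$ are therefore pairwise consistent, and their scheme is an acyclic cover of $\boldsymbol H$. A second use of Lemma 2 gives an extension of the database within $\kappa_1\eta\sum_W|W|$ of $Q$.

Finally, in a running intersection ordering each $W$ contains a new vertex, and its old vertices lie in a partial edge, which has size at most $h$. Hence $\sum_W|W|\le(h+1)n$. □

**Theorem 1.** *For all $h$ and $d$ there are positive constants $c$ and $C$ with the following property. Let a consistent database with MEE $P$ have $n$ variables, each with at most $d$ values, and a scheme of compact depth at most $h$. For $0<\varepsilon<1$ put*

$$\eta=\frac{c\,\varepsilon^2}{n\,(n+\log(1/\varepsilon))}.$$

(i) *Every approximation $P_t$ with residual at most $\eta$ satisfies $\|P_t-P\|\le\varepsilon$.*

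(ii) *At most $Cn^4(n+\log(1/\varepsilon))^2\varepsilon^{-4}$ cycles end with a residual greater than $\eta$.*

(iii) *The scheme has an acyclic cover on which a step by propagation trees takes at most $Cn$ arithmetic operations.*

**Proof.** (i) Put $\xi=\kappa n\eta$ and $\beta=\xi\log(d^n/\xi)$. If $c$ is small enough in terms of $h$ and $d$, then $\xi\le\varepsilon/3$ and $\beta\le\varepsilon^2/16$.

By Lemma 3, the database has an extension $Q'$ within $\xi$ of $P_t$. Apply the same lemma to $P$ and the database of marginals of $P_t$. It gives a distribution $P'$ that has the marginals of $P_t$ and is within $\xi$ of $P$. Since $P_t$ is the MEE of its own marginals, (1) gives

$$\operatorname{Ent}(Q')\ge\operatorname{Ent}(P_t)-\beta\ge\operatorname{Ent}(P')-\beta\ge\operatorname{Ent}(P)-2\beta.$$

By (2), $D(Q'\|P)\le2\beta$. Hence $\|P_t-P\|\le\xi+2\sqrt\beta\le\varepsilon$.

(ii) Every edge is fitted exactly at some moment of a cycle. By (3), the residual at the end of the cycle is at most $(2|\boldsymbol H|\sum\Delta_t)^{1/2}$, where the sum is over that cycle. Again by (3), at most

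$$2|\boldsymbol H|\,n\log d\,/\,\eta^2 \tag{4}$$

cycles end with a residual greater than $\eta$. Every edge is a subset of one of the sets $X_w$ in the proof of Lemma 3, so $|\boldsymbol H|\le2^h(h+1)n$.

(iii) The sets $X_w$ form an acyclic cover of each compact component. By (F1), the components are attached along partial edges, each of which lies in a set $X_w$ on either side. Together these sets therefore form an acyclic cover of $\boldsymbol H$. It has $O(n)$ edges with at most $d^h$ states each, and a propagation takes $O(n)$ operations (Badsberg and Malvestuto, 2001, Section 3). □

## 4. Traps

Let $P$ and $Q$ be distributions on $V$. Form the database $p_E=P^{\downarrow E}$, and let $U$ be the uniform distribution on its set $\mathbf V^*$. We call $(P,Q)$ a *$\delta$-trap* on $\boldsymbol H$ if

- **(T1)** $P$ is the MEE of the database;
- **(T2)** $|Q^{\downarrow E}(\mathbf e)-p_E(\mathbf e)|\le\delta\,p_E(\mathbf e)$ for every edge $E$ and every state $\mathbf e$ of $E$;
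- **(T3)** $\|P-Q\|\ge3/4$ and $D(Q\|U)\le1/100$.

The procedure then starts near $Q$, and no single table can move it far from $Q$.

**Lemma 4.** *If $(P,Q)$ is a $\delta$-trap with $0<\delta\le1/2$, then $\|P_t-P\|>1/2$ for every schedule and every $t\le1/(50\delta^2)$.*

**Proof.** Let step $t$ fit $E$, and write $p=p_E$ and $q=P_t^{\downarrow E}$. The inequality $p\log(q/p)\le q-p$ gives

$$\sum p\,|\log(p/q)|\le\Delta_t+2\sum(q-p)^+\le\Delta_t+\sqrt{2\Delta_t}. \tag{5}$$

By (T2), $Q$ vanishes outside $\mathbf V^*$, and

$$\begin{aligned}D(Q\|P_{t+1})-D(Q\|P_t)&=-\sum Q^{\downarrow E}\log(p/q)\\&\le-\Delta_t+\delta\big(\Delta_t+\sqrt{2\Delta_t}\big)\\&\le-\Delta_t/2+\delta\sqrt{2\Delta_t}\ \le\ \delta^2.\end{aligned}$$

Thus $D(Q\|P_t)\le1/100+t\delta^2\le3/100$. Pinsker's inequality gives $\|Q-P_t\|<1/4$, and (T3) completes the proof. □

### 4.1. A telescoping table

We first build a table whose few coordinates have many values. It comes from a polygonal complex in which successive circles wind twice round their predecessors. Such telescopes are a familiar source of exponentially large numbers in topology (see Newman, 2019).

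Fix $m\ge8$. Put $\lambda_i=1$ for $1\le i\le4m$ and $\lambda_i=2$ for $4m<i\le5m$. The complex has layers $i=0,\dots,5m$. With $k\in\mathbb Z_3$, layer $i$ contains the following objects.

- The *points* $(i,k)$.
- The oriented *ring segments* from $(i,k)$ to $(i,k+1)$. Their formal sum is denoted by $\gamma_i$.
- For $i\ge1$, the oriented *segments* from $(i,k)$ to $(i-1,\lambda_ik)$.
- For $i\ge1$, the oriented polygonal *faces* $f_{i,k}$, with successive corners
$$(i,k),\ (i,k+1),\ (i-1,\lambda_ik+\lambda_i),\ (i-1,\lambda_ik+\lambda_i-1),\ \dots,\ (i-1,\lambda_ik).$$

Layer 0 has one face, the triangle $f_{0,0}$ with boundary $\gamma_0$. The other faces are quadrilaterals when $\lambda_i=1$ and pentagons when $\lambda_i=2$. Writing $\partial$ for the oriented boundary, we have

$$\sum_k\partial f_{i,k}=\gamma_i-\lambda_i\gamma_{i-1}\qquad(i\ge1). \tag{6}$$

A *flag* is a triple $(x,y,z)$ in which the point $x$ is an end of the segment $y$, and $y$ is a side of the face $z$. There are $6+24\cdot4m+30m=126m+6$ flags.

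For $\rho\ge2$, let $\Omega_\rho$ be the set of $(\rho+1)$-tuples formed by a flag followed by $\rho-2$ signs $\pm1$. A *line* is a nonempty subset of $\Omega_\rho$ obtained by prescribing $\rho$ of the coordinates. Note that a tuple belongs to $\Omega_\rho$ as soon as each of its $\rho$-subtuples extends to a member of $\Omega_\rho$.

**Lemma 5.** (i) *A real function on $\Omega_\rho$ that sums to zero on every line is zero.*

(ii) *Let $U_*$ be uniform on $\Omega_\rho$. There are distributions $P_*$ and $Q_*$ on $\Omega_\rho$ such that $\|P_*-Q_*\|\ge3/4$, $D(Q_*\|U_*)\le1/100$ and, for every line $\Lambda$,*

$$P_*(\Lambda)>0,\qquad|Q_*(\Lambda)-P_*(\Lambda)|\le2^{-m}P_*(\Lambda).$$

*Moreover, $P_*/U_*$ takes only the values $0,1,2$, and $\operatorname{Ent}(Q_*)-\operatorname{Ent}(P_*)>1/2$.*

**Proof.** Suppose first that $\rho=2$. For a weighting $a$ of the faces, put $\tilde a(x,y,z)=a(z)$ if $z$ traverses $y$ towards $x$, and $\tilde a(x,y,z)=-a(z)$ otherwise. A line with $(x,z)$ or $(y,z)$ prescribed has two flags, on which $\tilde a$ takes opposite values. On a line with $(x,y)$ prescribed, the sum of $\tilde a$ is, up to sign, the coefficient of $y$ in $\partial a=\sum_z a(z)\,\partial z$.

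(i) A function with zero line sums alternates along the flags of each face. It therefore equals some $\tilde a$, and then $\partial a=0$. A ring segment of layer $i$ lies on exactly one face of layer $i$, and otherwise only on faces of layer $i+1$. Every face of layer $i$ has such a side. Descending from $i=5m$, we obtain $a=0$.

(ii) Let $a$ and $b$ both equal 1 on the faces of layers $0,\dots,4m$. On layer $4m+j$, $j\ge1$, let $a=2^{-j}$ and $b=0$. By (6),

$$\partial a=2^{-m}\gamma_{5m},\qquad\partial b=\gamma_{4m}.$$

Define

$$P_*=(1+\tilde b)\,U_*,\qquad Q_*=(1+\tilde b-\tilde a)\,U_*.$$

Both are distributions. The line sums of $\tilde b$ vanish, except on the lines with $(x,y)$ prescribed and $y$ a ring segment of layer $4m$. These lines have three flags and sum $\pm1$, so every line has positive $P_*$-mass. The line sums of $\tilde a$ vanish, except on the corresponding lines of layer $5m$. Each of those has a single flag, at which $\tilde b=0$ and $|\tilde a|=2^{-m}$. This proves the assertions about lines.

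The faces of layers $0,\dots,4m$ carry $96m+6$ flags, which is more than three quarters of the total. Hence $\|P_*-Q_*\|>3/4$ and $D(P_*\|U_*)>\frac34\log2$. The inequality $\log s\le s-1$ gives

$$D(Q_*\|U_*)\le\sum U_*(\tilde b-\tilde a)^2<\frac{30\sum_{j\ge1}4^{-j}}{126m+6}<\frac1{100}.$$

The difference of entropies equals $D(P_*\|U_*)-D(Q_*\|U_*)$, which exceeds $1/2$.

For $\rho>2$, part (i) follows by fixing the signs. For part (ii), multiply $\tilde a$ and $\tilde b$ by the product of the signs. Their sums vanish on the lines along which a sign varies. All other line sums are unchanged up to sign, and the remaining quantities are unchanged. □

### 4.2. Encodings

An *encoding* of $\Omega_\rho$ in $\boldsymbol H$ assigns to the tuples $\omega\in\Omega_\rho$ disjoint nonempty sets $\mathbf S_\omega\subseteq\mathbf V$ of equal size. With $\mathbf S$ their union, we require three conditions.

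- **(E1)** For each edge $E$ and each state $\mathbf e$ of $E$, the fraction of $\mathbf S_\omega$ that projects to $\mathbf e$ is a function of at most $\rho$ coordinates of $\omega$. The choice of coordinates may depend on $E$ and $\mathbf e$.
- **(E2)** For each line $\Lambda$ there is an edge $E$ such that, for $\mathbf v\in\mathbf S$, the projection $\mathbf v_E$ decides whether $\mathbf v\in\bigcup_{\omega\in\Lambda}\mathbf S_\omega$.
- **(E3)** A state belongs to $\mathbf S$ if, on each edge, it agrees with some member of $\mathbf S$.

**Lemma 6.** *An encoding of $\Omega_\rho$ in $\boldsymbol H$ yields a $2^{-m}$-trap on $\boldsymbol H$.*

**Proof.** Obtain $P$ and $Q$ by spreading $P_*(\omega)$ and $Q_*(\omega)$ uniformly over $\mathbf S_\omega$. By (E1), for each $E$ and $\mathbf e$ there are numbers $w_\Lambda\ge0$ such that

$$P^{\downarrow E}(\mathbf e)=\sum_\Lambda w_\Lambda P_*(\Lambda),\qquad Q^{\downarrow E}(\mathbf e)=\sum_\Lambda w_\Lambda Q_*(\Lambda).$$

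Some $w_\Lambda$ is positive exactly when $\mathbf e$ is the projection of a member of $\mathbf S$. Lemma 5(ii) now gives (T2) and, together with (E3), shows that $\mathbf V^*=\mathbf S$. Since the sets $\mathbf S_\omega$ have equal size, $U$ is obtained by spreading $U_*$, and (T3) follows.

Any extension of the database lives on $\mathbf S$ and so induces a distribution on $\Omega_\rho$. By (E2) this distribution has the line sums of $P_*$, and by Lemma 5(i) it equals $P_*$. Among the distributions that induce $P_*$, entropy is largest for the one that is uniform on each $\mathbf S_\omega$. This proves (T1). □

### 4.3. Induced paths

Let $\ell\ge44$ and $m=\lfloor(\ell-4)/5\rfloor$. We write each flag as a word of length $\ell$. Give the face $f_{i,k}$ the *colour* $(i\bmod2,\,k)$, regarded as an element of $\mathbb Z_6$. The faces through a given point lie in two consecutive layers, so they have distinct colours.

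Let $(x,y,z)$ be a flag, with $x$ in layer $i$, $y$ in layer $j\in\{i,i+1\}$, and $z$ of colour $c$. Using new letters $L_c$ and $R_c$, define its *word* as

$$\underbrace{L_c\cdots L_c}_{i+1}\ \ \underbrace{x\cdots x}_{j-i+1}\ \ y\ \ \underbrace{R_c\cdots R_c}_{\ell-j-3}.$$

All four blocks are nonempty, and the word determines the flag. At most 24 letters can occur in a given position: twelve letters $L_c$ and $R_c$, six points and six segments. The words have three further properties.

**(W1)** *Whether given letters occur in one position, or in two consecutive positions, depends on at most two coordinates of the flag.* For $L_c$, $L_cL_c$ and $L_cx$, these coordinates are $(x,z)$. For $x$, $y$, $xx$ and $xy$, they are $(x,y)$. For $yR_c$, $R_cR_c$ and $R_c$, they are $(y,z)$. No other pairs occur.

**(W2)** *Each line of $\Omega_2$ is recognised by two consecutive letters in fixed positions.* These are $L_cx$, $xy$ or $yR_c$, because the colour identifies a face through $x$ or $y$.

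**(W3)** *Suppose that each pair of consecutive letters of a string occurs in the same positions in some word. Then the string starts with some $L_c$ and ends with some $R_{c'}$, and it is a word if $c=c'$.* Indeed, the permitted pairs force the form $L_c\cdots L_c\,x\cdots x\,y\,R_{c'}\cdots R_{c'}$, with $x$ and $y$ in their proper positions. They also force $x$ to be an end of $y$, and $y$ to be a side of a face of colour $c'$.

It remains to enforce $c=c'$ without showing the colour to the tables in the middle of the word. On a cycle, the closing edge does this.

**Theorem 2.** *Let the scheme be the chordless cycle on $n\ge44$ variables. There is a sample of fewer than $26n$ observations, with at most 24 values per variable, whose marginal tables have the following property. For every schedule,*

$$\|P_t-P\|>1/2\qquad\text{for all }t\le4^{\lfloor(n-4)/5\rfloor}/50,$$

*where $P$ is the MEE.*

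**Proof.** Take $\ell=n$, and let $\mathbf S_\omega$ consist of the word of $\omega$ written round the cycle. The closing edge sees $(L_c,R_c)$, which depends only on $z$. So (W1)–(W3) give (E1)–(E3), and Lemmas 6 and 4 apply. By Lemma 5(ii), $P$ is the empirical distribution of $126m+6<26n$ observations. □

**Example 1 (continued).** The procedure is polynomial on the ladder by Theorem 1. By Theorem 2 it becomes exponential when the inner edges $a_ib_i$ are removed, although the acyclic cover stays the same.

In a general compact component, the colour will be carried by a random flow. To keep the number of values bounded, the flow must run in a network of bounded degree.

**Lemma 7.** *Let $u\ne u'$ be vertices of a connected graph $G$ whose induced paths have at most $\ell$ vertices, and let $r\ge1$. There is a digraph $N$, whose arcs are oriented edges of $G$, such that*

(i) *$N$ has at most $\ell(\ell-1)^r$ vertices, each incident with at most $2^{r+1}$ arcs;*

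(ii) *if a set $X$ of at most $r$ vertices contains neither $u$ nor $u'$ and does not separate them in $G$, then $N-X$ has a directed path from $u$ to $u'$.*

**Proof.** Run the following recursion, starting from $F=\emptyset$. If $G-F$ joins $u$ to $u'$, select a shortest path $\pi_F$ between them. If also $|F|<r$, recur on $F\cup\{w\}$ for each inner vertex $w$ of $\pi_F$.

The selected paths are induced. Their number is therefore at most $\sum_{i=0}^r(\ell-2)^i\le(\ell-1)^r$, and their union $G_1$ has at most $\ell(\ell-1)^r$ vertices.

Let $X$ be as in (ii). Start from $F=\emptyset$ and, as long as $\pi_F$ meets $X$, add a common vertex to $F$. Since $F$ grows inside $X$, this ends with a selected path that avoids $X$. Thus $X$ does not separate $u$ from $u'$ in $G_1$.

Orient each edge of $G_1$ in both directions, and apply (F3) with source $u$. Reverse the resulting digraph, apply (F3) with source $u'$, and reverse again. Both applications preserve (ii), and now all in-degrees and out-degrees are at most $2^r$. □

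Put $d_r=24\cdot6^{2^{r+1}}$.

**Theorem 3.** *Let $\boldsymbol H$ have rank at most $r$. Suppose that a longest induced path in the 2-section of one of its compact components has $\ell\ge44$ vertices, and put $m=\lfloor(\ell-4)/5\rfloor$. Then $\boldsymbol H$ carries a $2^{-m}$-trap with at most $d_r$ values per variable. So does some induced subhypergraph with between $\ell$ and $\ell^{r+1}$ vertices.*

**Proof.** Let $W$ be the vertex set of the component, and let $v_1,\dots,v_\ell$ be the path. Apply Lemma 7 to the 2-section of $\boldsymbol H[W]$, with $u=v_1$ and $u'=v_\ell$. The path and $N$ together have at most $\ell+\ell(\ell-1)^r\le\ell^{r+1}$ vertices. Let $Z$ be any subset of $V$ that contains them. It suffices to encode $\Omega_2$ in $\boldsymbol H[Z]$.

A *$c$-flow* is an assignment of elements of $\mathbb Z_6$ to the arcs of $N$ with net outflow $c$ at $v_1$, $-c$ at $v_\ell$, and $0$ elsewhere. Adding $c'-c$ along a directed path from $v_1$ to $v_\ell$ is a bijection from the $c$-flows to the $c'$-flows. Their number is therefore positive and independent of $c$.

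The value of a variable has two parts. If the variable lies on the path, it holds a letter. If it lies in $N$, it records an element of $\mathbb Z_6$ for each incident arc. All other variables are constant. Thus there are at most $d_r$ values per variable. For a flag $\omega$ whose face has colour $c$, let $\mathbf S_\omega$ consist of the states in which the path spells the word of $\omega$ and the records are those of a $c$-flow. These sets are disjoint and of equal size.

Condition (E2) follows from (W2).

For (E3), take a state that agrees on each edge with a member of $\mathbf S$. By (W3), its letters start with some $L_c$ and end with some $R_{c'}$. The two ends of an arc lie in a common edge, so they record the same element for that arc. The value of each single variable also occurs in $\mathbf S$. Hence the net outflow is $c$ at $v_1$, $-c'$ at $v_\ell$, and $0$ elsewhere. Net outflows sum to zero, so $c=c'$, and the state belongs to $\mathbf S$.

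For (E1), fix an edge $E$ of $\boldsymbol H[Z]$ and a state $\mathbf e$ of $E$. Since the path is induced, $E$ contains at most two of its vertices, and they are consecutive. The fraction in (E1) is a product $\chi(\omega)g(c)$. Here $\chi$ indicates whether the word of $\omega$ matches the letters of $\mathbf e$, and $g(c)$ is the fraction of $c$-flows that match the records of $\mathbf e$. By (W1), $\chi$ depends on at most two coordinates. It remains to show that $g(c)$ is constant on the flags with $\chi=1$.

*Case 1: $E$ contains $v_1$ or $v_\ell$.* The letter at that vertex determines $c$.

*Case 2: $E$ contains neither.* The set $E\cap W$ is empty or a partial edge of the compact component, so it does not separate $v_1$ from $v_\ell$ there. By Lemma 7, some directed path from $v_1$ to $v_\ell$ in $N$ avoids $E$. Adding $c'-c$ along this path changes no record held in $E$. Hence $g(c)=g(c')$ for all colours $c$ and $c'$.

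Lemma 6 now gives the trap. □

### 4.4. Complete bipartite subgraphs

**Lemma 8.** *For all $r\ge2$ and $m\ge8$ there is a number $k$ with the following property. If $\boldsymbol H$ has rank at most $r$ and $[\boldsymbol H]_2$ contains $K_{k,k}$, then some induced subhypergraph with between $120m$ and $120m+4r+6$ vertices carries a $2^{-m}$-trap with three values per variable.*

**Proof.** Let $a_1,\dots,a_k$ and $b_1,\dots,b_k$ be the sides of $K_{k,k}$. Call a set $I$ of indices *covered* if some edge meets $\{a_i,b_i\}$ for every $i\in I$. Subsets of covered sets are covered. Every pair is covered, and no set of more than $r$ indices is covered.

If $k$ is large, Ramsey's theorem, applied to subsets of sizes $3,\dots,r$ in turn, gives a set $J$ of $60m+2r+3$ indices and a number $\rho$, $2\le\rho\le r$, such that a subset of $J$ is covered exactly when its size is at most $\rho$.

The complex has $15m+3$ points, $30m+3$ segments and $15m+1$ faces. The coordinates of $\Omega_\rho$ therefore have $60m+2\rho+3$ values in total. Number the values of each coordinate $1,2,\dots$, and attach a separate index from $J$ to each value of each coordinate. Let $Z$ be the union of the pairs $\{a_i,b_i\}$ whose indices are used.

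Let $\mathbf S_\omega$ consist of the following single state of $Z$. If $i$ is attached to value number $j$ of a coordinate, and $\omega$ has value number $s$ in that coordinate, put

$$a_i=b_i=\operatorname{sign}(s-j)\in\{+,0,-\}.$$

An edge meets at most $\rho$ of the pairs, which gives (E1). A line prescribes $\rho$ values, whose indices form a covered set. An edge that covers them sees whether the corresponding symbols are all $0$, which gives (E2).

For (E3), take a state that agrees on each edge with a member of $\mathbf S$. Every $a_i$ is adjacent to every $b_{i'}$. Hence $a_i=b_i$, and two consecutive symbols of a coordinate form one of the pairs $(+,+)$, $(+,0)$, $(0,-)$, $(-,-)$. The first symbol of a coordinate is not $-$, and the last is not $+$. Each coordinate thus has the pattern $+\cdots+\,0\,-\cdots-$, and the state represents a tuple. The zeros of any $\rho$ coordinates are seen together by one edge. So every $\rho$-subtuple extends to a member of $\Omega_\rho$, and the tuple belongs to $\Omega_\rho$.

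Lemma 6 completes the proof. □

## 5. The dichotomy

**Theorem 4.** *Let $\mathcal H$ be a hereditary class of hypergraphs of rank at most $r$, where $r\ge2$. Below, a $d$-instance is a consistent database with scheme in $\mathcal H$ and at most $d$ values per variable; it has $n$ variables and MEE $P$. The following statements are equivalent.*

(a) *The members of $\mathcal H$ have bounded compact depth.*

(b) *For every $d$ there is a polynomial $\pi$ such that, for every $d$-instance and $0<\varepsilon<1$, the stopping rule with threshold $1/\pi(n,1/\varepsilon)$ halts within $\pi(n,1/\varepsilon)$ cycles, whatever their orders, and returns a distribution within $\varepsilon$ of $P$.*

(c) *For every $d$ there is a polynomial $\pi$ such that every $d$-instance has some schedule with $\|P_t-P\|\le1/2$ for some $t\le\pi(n)$.*

*If they hold, the computation in* (b) *takes polynomially many arithmetic operations when implemented by propagation trees. If they fail, there are $d_r$-instances with arbitrarily large $n$ such that, for every schedule,*

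$$\|P_t-P\|>1/2\qquad\text{for all }t\le2^{\,n^{1/(r+1)}/3}. \tag{7}$$

**Proof.** Theorem 1 and the bound (4) show that (a) implies (b) and the assertion on operations. A cycle has at most $n^r$ steps, so (b) implies (c).

Suppose that (a) fails. Then the 2-sections of the compact components of members of $\mathcal H$ contain arbitrarily long paths. By (F2), one of two cases occurs.

*Case 1: They contain arbitrarily long induced paths.* By Theorem 3 and heredity, for arbitrarily large $\ell$ some member of $\mathcal H$ with $\ell\le n\le\ell^{r+1}$ carries a $2^{-m}$-trap, where $m=\lfloor(\ell-4)/5\rfloor$. For large $\ell$ we have $4^m/50\ge2^{\ell/3}$, and Lemma 4 gives (7).

*Case 2: They contain $K_{k,k}$ for every $k$.* By Lemma 8 and heredity, for every $m\ge8$ some member of $\mathcal H$ with $120m\le n\le120m+4r+6$ carries a $2^{-m}$-trap. For large $m$, Lemma 4 again gives (7).

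In both cases (c) fails. □

**Remark 1.** Statements (a) and (b) remain equivalent when $P_0$ is uniform on all of $\mathbf V$, with the convention $0/0=0$. The proof of Theorem 1 is unchanged.

For the converse, take one of the traps constructed above, and put $\delta=2^{-m}$ and $B=n\log d$. The difference $D(P\|P_t)-D(Q\|P_t)$ starts at $\operatorname{Ent}(Q)-\operatorname{Ent}(P)>1/2$. By (T2) and (5), step $t$ changes it by at most $\delta(\Delta_t+\sqrt{2\Delta_t})$. With (3), this gives

$$D(P\|P_t)\ge\tfrac12-\delta\big(B+\sqrt{2tB}\big).$$

The right-hand side is at least $1/4$ if $m$ is large and $t\le4^m/(128B)$.

Also, $P_t$ is constant on each $\mathbf S_\omega$. This is trivial when these sets are singletons. In Theorem 3, adding a fixed $0$-flow permutes the values of each variable and preserves both $P_0$ and the database, so it preserves $P_t$. Consequently some $\omega$ with $P_*(\omega)>0$ has $P_t(\mathbf S_\omega)\le e^{-1/4}P_*(\omega)$. Hence $\|P_t-P\|\ge1/(5|\Omega_\rho|)$. For fixed $r$ we have $|\Omega_\rho|=O(n)$, and so (b) fails.

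## 6. Closing remarks

The two factors in the running time of the IPF procedure are governed by different parameters of the scheme:

1. the cost of a step by propagation trees is governed by treewidth;
2. for hereditary classes of bounded rank, whether the number of steps is polynomial is decided by compact depth.

The failure on a trap is not visible to the stopping rule. The bound (4) holds for every scheme, so any inverse-polynomial threshold is met after polynomially many cycles. On large instances of Theorem 2, the procedure then reports convergence at distance more than $1/2$ from the MEE. Writing each value with five bits gives the same behaviour with binary variables and bounded treewidth. On such schemes one can instead maximise the entropy directly over the tables of an acyclic cover, which is a convex program of polynomial size (see Richardson et al., 2023).

Theorem 4 leaves three questions open. We do not know whether (7) can always be improved to $2^{\Omega(n)}$, as it can for cycles and in Case 2. We have not classified the schemes for one prescribed small number of values, such as $d=2$. Nor have we treated classes of unbounded rank. The conjecture of Badsberg and Malvestuto (2001), that the cheapest order within a cycle is hard to find, concerns the first factor and is not addressed here.
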